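# A Short Proof of the Feasibility and Stability Theorems for Varying Horizon Learning Economic MPC, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained analysis of the varying horizon economic model predictive control (EMPC) scheme of Xiong, He, Du and Mu. Under their Lipschitz, terminal and value-function assumptions, one chain of inequalities yields recursive feasibility. For non-decreasing horizons, one induction then yields their robust stability estimate, with the same disturbance gain and an explicit transient term. Their statements need three corrections, and we give a counterexample for each. One constant may have to be enlarged when the Lipschitz constant of the dynamics is below one. The condition for invariance of the initial feasible set must cover every horizon in use. Finally, the estimate gives input-to-state stability when the compromise factor is $\mu=1$, but only its practical version when $0<\mu<1$.

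## 1 INTRODUCTION

Economic model predictive control (EMPC) optimizes a cost that need not favor any steady state, so stability requires a separate mechanism. In the multi-objective approach, that mechanism is a constraint on an auxiliary tracking cost (He et al., 2015, 2016). Xiong et al. (2025), called *the source* below, combine such a constraint with a learned cost, additive disturbances and a varying horizon, without a terminal constraint. Their main results are recursive feasibility (their Theorem 1) and input-to-state stability (ISS) under non-decreasing horizons (their Theorem 2).

The ingredients have a longer history. Constraint tightening with two nested terminal sets, and the estimate for a shifted input sequence, come from Limón et al. (2002). The cost threshold that replaces the terminal constraint comes from Limón et al. (2006a). Perez et al. (2026) extend it to weighted finite tails in nominal tracking MPC. That feasibility can replace optimality in stability proofs goes back to Scokaert et al. (1999).

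Apart from the source, the closest work is He et al. (2025), which treats varying horizon EMPC without disturbances. Both papers build a candidate from the last visit of the prediction to the terminal set, and we keep that candidate. As in the nominal arguments, we carry the cost threshold through the induction. The monotonicity device that allows this under disturbances is used by Jiang and Wang (2001) and by the source.

The only proof we know for the disturbed scheme is that of the source. It estimates the candidate cost in four branches. Two further lemmas each split according to whether the state lies in a residual set, and one of them traces the run back to the last horizon reduction. Stability is then deduced from an external ISS-Lyapunov lemma. This note contributes the following.

1) The prediction is truncated *before* the disturbance is considered. One perturbation estimate then replaces the four branches, and one chain of inequalities replaces the two further lemmas.

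2) For non-decreasing horizons, comparison with an arithmetic progression gives the source's stability estimate, without residual sets or an ISS-Lyapunov lemma.

3) Read literally, the source's theorems are false in three respects, so they cannot be proved verbatim. We prove them with the three corrections listed in the abstract and the conventions of Remark 1. When the Lipschitz constant is at least one, the controller is unchanged.

Section 2 fixes the setting and Section 3 recalls the controller. Section 4 proves the theorems, Section 5 gives the counterexamples, and Section 6 concludes. The perturbation estimate is proved in the Appendix.

**Notation:** The norm is Euclidean, $\oplus$ and $\ominus$ are the Minkowski sum and Pontryagin difference, and $\mathrm{Proj}_A$ is projection onto $A$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Empty sums are zero. Equation $(n)$ of the source is cited as (S$n$).

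## 2 PROBLEM DESCRIPTION AND PRELIMINARY

The plant is
$$
x_{k+1}=f(x_k,u_k)+\delta_k,\qquad \delta_k\in W=\{\delta:\|\delta\|\le\bar\delta\},\quad \bar\delta>0. \tag{1}
$$
It must satisfy $x_k\in X$ and $u_k\in U$, where $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact neighborhoods of the origin.

**Assumption 1.** For some $L_f>0$, $\|f(x,u)-f(y,u)\|\le L_f\|x-y\|$ for all $x,y\in X$ and $u\in U$.

**Definition 1.** A set is *robust positive invariant* (RPI) if every closed-loop run starting in it stays in it.

**Definition 2.** The closed loop is *ISS* in an RPI set if, for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$, all runs starting there satisfy
$$
\|x_k\|\le\beta(\|x_0\|,k)+\alpha\Big(\max_{j\le k}\|\delta_j\|\Big).
$$
It is *practically ISS* if this holds with a constant added on the right.

## 3 COST LEARNING-BASED ROBUST EMPC WITHOUT TERMINAL CONSTRAINTS

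### 3.1 The Learned Cost

**Assumption 2.** The unknown economic stage cost is observed with additive noise.

A regressor turns these observations into an objective $\hat J_{e,k}$ at time $k$. The proofs use neither this assumption nor optimality. The solver need only return a feasible point whenever one exists, subject to Assumption 4 below.

### 3.2 The Varying Horizon Algorithm

A *plan* of length $N$ at $x$ is a sequence $\mathbf v=(v_0,\dots,v_{N-1})$, with states $z_0=x$ and $z_{i+1}=f(z_i,v_i)$. Its *cost* means the auxiliary cost
$$
J_a(x,\mathbf v)=\sum_{i=0}^{N-1}L_a(z_i,v_i)+\lambda E_a(z_N).
$$
Here $\lambda\ge1$, $E_a$ is continuous and positive definite, and $L_a(x,u)\ge\gamma_0(\|x\|)$ with $\gamma_0\in\mathcal K_\infty$.

Let $X_i=X\ominus\big(\sum_{j=0}^{i-1}L_f^j\big)W$. Then $X=X_0\supseteq X_1\supseteq\cdots$ and
$$
X_i\oplus L_f^{i-1}W\subseteq X_{i-1}. \tag{2}
$$
A plan is *admissible* if $v_i\in U$ and $z_i\in X_i$ for $0\le i<N$, and $z_N\in X_{N-1}$.

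**Assumption 3.** There are sets $X_T=\{x\in X:E_a(x)\le a\}$ and $X_p=\{x\in X:E_a(x)\le a_p\}\subset\operatorname{int}X$, with $0<a\le a_p$, and a law $\pi:X_p\to U$ such that
$$
f(x,\pi(x))\in X_T,\qquad L_a(x,\pi(x))+E_a(f(x,\pi(x)))\le E_a(x)\qquad(x\in X_p). \tag{3}
$$
For some $c_L,c_E,d>0$ and all $u\in U$, the function $L_a(\cdot,u)$ is $c_L$-Lipschitz on $X$ and exceeds $d$ on $X\setminus X_T$, and $E_a$ is $c_E$-Lipschitz on $X_p$.

Fix $\mu\in(0,1]$, let $\alpha_2\in\mathcal K_\infty$ be the function in Assumption 4, and put
$$
b_N=Nd+\lambda a,\qquad \rho=\mu\,\gamma_0\circ\alpha_2^{-1},
$$
$$
\eta_t=\lambda c_EL_f^{t-1}+c_L\sum_{j=0}^{t-2}L_f^j,\qquad \xi_N=\max_{1\le t\le N}\eta_t .
$$
Horizons are taken from the intersection of
$$
\Gamma=\{N\ge1: X_p\subseteq X_{N-1},\ c_EL_f^{t-1}\bar\delta\le a_p-a\ \text{ for }1\le t\le N\}
$$
and
$$
\Theta=\{N\ge1:\xi_N\bar\delta\le\rho(b_N)\}.
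$$
The inequality defining $\Theta$ is (S29) with $\rho$ applied to both sides.

At time $k$ the controller minimizes $\hat J_{e,k}$ over the admissible plans of length $N_k$ at $x_k$ that satisfy
$$
J_a(x_k,\mathbf v)\le
\begin{cases}
b_{N_k}, & k=0\text{ or }N_k<N_{k-1},\\
\Pi_k(N_k), & \text{otherwise},
\end{cases} \tag{4}
$$
with $\Pi_k$ given by (5). We call this problem (4). Let $V_k$ be the cost of the returned plan, which the source denotes by $V_a^e(x_k,N_k)$.

**Lemma 1.** Under Assumption 3, an admissible plan of length $N$ and cost at most $b_N$ visits $X_T$. Truncating it at its last visit does not increase its cost.

**Proof.** A plan with no visit costs more than $Nd+\lambda a$. If the last visit is at $\tau<N$, truncation removes nonnegative stage costs, and $E_a(z_\tau)\le a<E_a(z_N)$. $\square$

The controller now forms a *working plan* $(v_i)$ with states $z_i$.

*Case 1).* If the returned plan visits $X_T$ only at index $0$, the working plan is the single input $\pi(x_k)$.

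*Case 2).* Otherwise, the working plan is the returned plan.

The applied input is $u_k=v_0$. Let $t_k^*$ be the first index $i\ge1$ with $z_i\in X_T$. For $M\ge t_k^*$, let $t(M)$ be the last such index not exceeding $M$.

The *candidate* of length $M$ at $x_{k+1}$ applies $v_1,\dots,v_{t(M)-1}$ and then follows $\pi$. Denote its cost by $\bar J_{k+1}(M)$, and set
$$
\Pi_{k+1}(M)=(1-\mu)\big(V_k+\xi_{N_k}\bar\delta\big)+\mu\bar J_{k+1}(M). \tag{5}
$$
Given a desired horizon $\tilde N_{k+1}$, for instance (S30), the next horizon $N_{k+1}$ is a nearest element of
$$
H_{k+1}=\big\{M\in\Theta\cap\Gamma:\ t_k^*\le M\le\max\{\tilde N_{k+1},N_k\},\ \ \bar J_{k+1}(M)\le b_M\big\}.
$$

**Remark 1.** This is Algorithms 1 and 2 of the source. The indices in (S12c), (S22) and (S25) are read as they are used in its proofs. We set $t_k^*=1$ in Case 1, where the source leaves it undefined. We have also made explicit that $E_a$ is continuous, that $\pi$ takes values in $U$, and that $X_p\subset\operatorname{int}X$. The last property is automatic if $\Gamma$ contains any $N\ge2$.

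**Remark 2 (first correction).** The source uses $\eta_N$ in place of $\xi_N$. Since
$$
\eta_{t+1}-\eta_t=L_f^{t-1}\big(c_L-\lambda c_E(1-L_f)\big),
$$
the two agree whenever $c_L\ge\lambda c_E(1-L_f)$, and in particular whenever $L_f\ge1$. Otherwise the printed algorithm can break down (Section 5.1).

## 4 FEASIBILITY AND ROBUST STABILITY

The disturbance enters the analysis through one lemma.

**Lemma 2.** Let Assumptions 1 and 3 hold. Suppose that problem (4) has been solved at time $k$ with $N=N_k\in\Gamma$ and $V_k\le b_N$. Then $t_k^*\le N$, and the candidate is admissible for every $M\in\Gamma$ with $M\ge t_k^*$. If also $M\ge N$, then
$$
\bar J_{k+1}(M)\le V_k-\gamma_0(\|x_k\|)+\xi_N\|\delta_k\|. \tag{6}
$$

**Proof.** See the Appendix. $\square$

The remaining assumption is the source's bound on the auxiliary value.

**Assumption 4.** Whenever problem (4) is solved with $N_k\in\Gamma$, we have $V_k\le\alpha_2(\|x_k\|)$. Moreover, $\mathrm{id}-\rho\in\mathcal K$.

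The first part gives $\rho(V_k)\le\mu\gamma_0(\|x_k\|)$. Together with the second, it gives
$$
V_k\le b\quad\Longrightarrow\quad V_k-\mu\gamma_0(\|x_k\|)\le b-\rho(b). \tag{7}
$$

Let $\mathbb X_0$ be the set of states at which problem (4) is feasible for $k=0$ with horizon $N_0$. Write
$$
e_k=\mu\|\delta_k\|+(1-\mu)\bar\delta\le\bar\delta .
$$

**Theorem 1.** Let Assumptions 1, 3 and 4 hold, with $N_0\in\Theta\cap\Gamma$ and $x_0\in\mathbb X_0$. Then, for all disturbances in $W$ and all $k$, the horizon $N_k\in\Theta\cap\Gamma$ is well defined, problem (4) is feasible, and $V_k\le b_{N_k}$. In particular, $x_k\in X$ and $u_k\in U$.

**Proof.** The claim holds at $k=0$. Assume it at time $k$, put $N=N_k$, and take any $M\in\Gamma$ with $M\ge N$. Then
$$
\begin{aligned}
\bar J_{k+1}(M)\le\Pi_{k+1}(M)&\le V_k-\mu\gamma_0(\|x_k\|)+\xi_Ne_k\\
&\le b_N-\rho(b_N)+\xi_N\bar\delta\ \le\ b_N\ \le\ b_M .
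\end{aligned} \tag{8}
$$
The first two inequalities follow from (5) and (6), the third from (7), and the fourth from $N\in\Theta$.

Taking $M=N$ shows that $N\in H_{k+1}$, so $N_{k+1}$ exists. Its candidate is admissible by Lemma 2. If $N_{k+1}<N$, the bound in (4) is $b_{N_{k+1}}$, which the candidate meets by the definition of $H_{k+1}$. Otherwise, (8) shows that the candidate meets the bound in (4), and that this bound is at most $b_{N_{k+1}}$. $\square$

For stability, put
$$
\xi=\sup_{N\in\Theta\cap\Gamma}\xi_N,\qquad \psi=\gamma_0^{-1}\circ\rho^{-1}=\gamma_0^{-1}\circ\alpha_2\circ(\mu\gamma_0)^{-1}.
$$
The supremum is finite, since $N\in\Gamma$ implies $\xi_N\bar\delta\le\lambda(a_p-a)+c_L\operatorname{diam}X$. As in (S48), define
$$
r_1=\xi\bar\delta+\sup\{V_k-\mu\gamma_0(\|x_k\|):x_k\in\mathbb X_0\},\qquad \mathbb X_1=\{x_k:V_k\le r_1\}. \tag{9}
$$
Because $V_k$ depends on the past, the pairs $(x_k,V_k)$ here range over all times and all runs from $\mathbb X_0$ with non-decreasing horizons.

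**Theorem 2.** Under the hypotheses of Theorem 1, suppose that the horizons are non-decreasing. Put $w_k=\xi\max_{j\le k}e_j$. Then
$$
\|x_k\|\le\psi\Big(w_k+\frac{\alpha_2(\|x_0\|)}{k+1}\Big)\le\beta(\|x_0\|,k)+\psi(w_k) \tag{10}
$$
for a function $\beta\in\mathcal{KL}$ independent of the run. If $\mathbb X_1\subseteq\mathbb X_0$, or if the horizon is constant, then $\mathbb X_0$ is RPI. The closed loop is then ISS in $\mathbb X_0$ for $\mu=1$, and practically ISS for $0<\mu<1$.

**Proof.** By (4) and (8), for every $j$,
$$
V_{j+1}\le V_j-\mu\gamma_0(\|x_j\|)+\xi e_j. \tag{11}
$$
Fix $k$ and set
$$
\varepsilon=\frac{\alpha_2(\|x_0\|)}{k+1},\qquad c=\rho^{-1}(w_k+\varepsilon),\qquad c_j=c+(k-j)\varepsilon .
$$
Since $\varepsilon\le\rho(c)\le c$, we have $V_0\le(k+1)\varepsilon\le c_0$. If $j<k$ and $V_j\le c_j$, then (11) and (7) give
$$
V_{j+1}\le c_j-\rho(c_j)+w_k\le c_j-\varepsilon=c_{j+1}.
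$$
Hence $\gamma_0(\|x_k\|)\le V_k\le c$, which is the first inequality in (10).

For the second, let $\omega(s)=\max_{0\le w\le\xi\bar\delta}\,[\psi(w+s)-\psi(w)]$. This function is continuous and vanishes at $0$. Evaluating at a maximizer shows that it is strictly increasing. So $\beta(s,k)=\omega(\alpha_2(s)/(k+1))$ is as required.

If $x_k\in\mathbb X_0$, then (11) gives $V_{k+1}\le r_1$, so $x_{k+1}\in\mathbb X_1$. Thus $\mathbb X_1\subseteq\mathbb X_0$ implies invariance. For a constant horizon, the bound $V_k\le b_{N_0}$ already shows that $x_k\in\mathbb X_0$.

Finally, $w_k\le\xi\bar\delta$ always, and $w_k=\xi\max_{j\le k}\|\delta_j\|$ when $\mu=1$. $\square$

**Remark 3 (second correction).** In (S48), the maximum defining $r_1$ involves only the horizon $N_0$. With that definition, the argument above still gives $x_1\in\mathbb X_0$, which is the inclusion the source verifies. Later states can leave $\mathbb X_0$ (Section 5.2). Theorem 1 and estimate (10) do not depend on either definition.

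**Remark 4 (third correction).** For every $\mu\in(0,1]$, estimate (10) implies
$$
\|x_k\|\le\beta(\|x_0\|,k)+\gamma_0^{-1}\Big(\alpha_2\big((\mu\gamma_0)^{-1}(\xi\bar\delta)\big)\Big).
$$
This is (S51), the estimate that the source calls ISS. It involves the design bound $\bar\delta$ rather than the actual disturbances, and Definition 2 can fail for each $\mu<1$ (Section 5.3). The same distinction is known in min-max MPC (Limón et al., 2006b).

There is a simple remedy. In (5), replace $\bar\delta$ by $\|x_{k+1}-f(x_k,u_k)\|$, which is known at time $k+1$. Then (8) holds with $e_k=\|\delta_k\|$, and the same proofs give Theorem 2 with ISS for every $\mu\in(0,1]$.

## 5 EXAMPLES

These examples justify the corrections and are not used in the proofs. They share a scalar state, an input $u=(p,q)$, and the data
$$
f(x,u)=p,\quad L_a=10|x|+|p|+|q|,\quad E_a=50|x|,\quad \pi(x)=(0,40x),\quad\lambda=1.
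$$
Take $X=[-R-\bar\delta,R+\bar\delta]$, $U=[-40R,40R]^2$, $X_T=[-1,1]$ and $X_p=[-R,R]$. Assumptions 1 and 3 hold for any $L_f>0$, with $c_L=d=10$, $c_E=a=50$ and $\gamma_0(s)=10s$.

In each example $\max\{1,L_f\}\bar\delta\le R-1$, so $\Gamma=\{1,2\}$. Moreover,
$$
b_1=60,\qquad b_2=70,\qquad \eta_1=50,\qquad \eta_2=10+50L_f .
$$

The economic stage cost is $\|u-h_k(x)\|^2$, learned exactly. The plan generated by the feedback $h_k$, called its *rollout*, is admissible in each example. It is therefore the unique minimizer whenever it satisfies (4). Otherwise its cost exceeds the bound in (4). Either way, $V_k$ is at most the cost of the rollout, and this is how we check Assumption 4. For lengths one and two, that cost is
$$
10|x|+51|p_0|+|q_0|\qquad\text{and}\qquad 10|x|+11|p_0|+51|p_1|+|q_0|+|q_1|.
$$

### 5.1 The Printed Constant When $L_f<1$

Use $\eta_N$ in place of $\xi_N$. Let $R=2$, $\bar\delta=\mu=1$, $L_f=1/50$, $N_0=2$ and
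$$
h_k(x)=\big(\mathrm{Proj}_{[-1.01,\,0.5]}(-3x),\,0\big).
$$
Since $p_0p_1\le0$, a rollout costs at most $10|x|+\min\{492|x|,57.01\}$. So Assumption 4 holds with $\alpha_2(s)=11s+\min\{500s,57.5\}$. Also $\eta_2=11$ and $\alpha_2(1.1)=69.6\le b_2$, so $2\in\Theta$.

At $x_0=-0.5$, the rollout has states $-0.5,\ 0.5,\ -1.01$ and cost $62.01$, so it is returned. Its last visit to $X_T$ is at index $1$. If $\delta_0=1$, then $x_1=1.5$. Both candidates follow $\pi$ throughout and cost $75>b_2$. Hence $H_1$ is empty, and the algorithm has no next horizon.

### 5.2 The Printed Invariance Condition

Let $R=7$, $\mu=1/2$, $\bar\delta=10^{-4}$ and $L_f=199.8$, so that $\xi_2\bar\delta=1$. Take $N_0=1$ and $\tilde N_{k+1}=N_k+1$. Define
$$
s_k(x)=\mathrm{Proj}_{[0,1]}\big(100(-1)^kx\big),\qquad h_k(x)=\big((-1)^{k+1}P_ks_k(x),\ Q_ks_{k+1}(x)\big).
$$
Here $(P_k,Q_k)=(0.01,\max\{k-1,0\}/4)$ for $k<270$, and $(P_k,Q_k)=(6.1,0)$ afterwards.

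The rollouts of length two, and those of length one at $k=0$, cost at most $\alpha_2(|x|)$, where $\alpha_2(s)=10s+68\min\{1,500s\}$. Since $\alpha_2(0.001)\le60$ and $\alpha_2(0.2)=70$, both horizons lie in $\Theta$. By (8), $N_k=2$ for $k\ge1$, and Assumption 4 holds.

We have $\mathbb X_0=[-6,6]$. Using only horizon $N_0$ in (9) gives $r_1\le1+30+0.51<32$. As $V_k\ge10|x_k|$, the printed condition $\mathbb X_1\subseteq\mathbb X_0$ holds.

Start from $x_0=0.01$ with no disturbance. While rollouts are returned, $x_k=0.01(-1)^k$ for $k\le270$. They cost $0.61$ at $k=0$, then $0.21+Q_k$ for $1\le k\le269$, and $67.2$ at $k=270$. By (5),
$$
\Pi_1(2)\ge0.305,\qquad \Pi_{k+1}(2)\ge Q_k+\tfrac12\quad(1\le k\le269).
$$
Since $Q_1=0$ and $Q_{269}=67$, induction shows that every one of these rollouts is returned. Thus $|x_{271}|=6.1$, and the run leaves $\mathbb X_0$.

### 5.3 Failure of ISS When $\mu<1$

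Fix $\mu\in(0,1)$. Let $R=L_f=2$, $\bar\delta=\mu/20$, $N_k\equiv2$ and $h_k(x)=(\mathrm{Proj}_{[-1,1]}x,\,0)$. Assumption 4 holds with $\alpha_2(s)=72s$. We have $2\in\Theta$, because $\xi_2\bar\delta=5.5\mu\le700\mu/72$. Also $\mathbb X_0=X$, so $\mathbb X_1\subseteq\mathbb X_0$.

Take $x_0=(1-\mu)\bar\delta$ and no disturbance. The rollout at $x_0$ costs $72x_0$. This is below $b_2$, and below every later bound because $\Pi_k(2)\ge110x_0$. Hence $x_k=x_0\ne0$ for all $k$, contrary to Definition 2.

## 6 CONCLUSION

Both guarantees for the varying horizon scheme follow from the one-step estimate (6) and the implication (7). Applying (7) at the level $b_N$ gives recursive feasibility. Applying it along an arithmetic progression gives, for non-decreasing horizons, the stability estimate with the source's gain. The examples show that none of the three corrections can simply be dropped.

## APPENDIX

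**Proof of Lemma 2.** We use two facts about the terminal sets.

(a) *A plan that follows $\pi$ from $y\in X_p$ has inputs in $U$, later states in $X_T$, and cost at most $\lambda E_a(y)$.* This follows by summing (3) and using $\lambda\ge1$.

(b) *If $z\in X_T$ and $c_E\|y-z\|\le a_p-a$, then $y\in X_p$.* Otherwise the segment from $z$ to $y$ meets the boundary of the closed set $X_p$ at some $y'\ne y$. Since $X_p\subset\operatorname{int}X$, continuity gives $E_a(y')=a_p$. Then $a_p-a\le c_E\|y'-z\|<c_E\|y-z\|$, a contradiction.

By Lemma 1 and (a), the working plan visits $X_T$ at an index between $1$ and $N$, so $t_k^*\le N$. Put $t=t(M)\le N$, and denote the candidate's states by $y_1=x_{k+1},\dots,y_{M+1}$. We claim that
$$
\|y_i-z_i\|\le L_f^{i-1}\|\delta_k\|\qquad(1\le i\le t). \tag{12}
$$
For $i=1$ this is (1). If it holds for some $i<t$, then $y_i\in X_{i-1}\subseteq X$ by (2), and Assumption 1 gives it for $i+1$.

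Since $z_t\in X_T$ and $N\in\Gamma$, (12) and (b) give $y_t\in X_p$. By (a) and $M\in\Gamma$, the states $y_t,\dots,y_{M+1}$ lie in $X_p\subseteq X_{M-1}$. Together with $y_i\in X_{i-1}$ for $i<t$, this shows that the candidate is admissible.

Now let $M\ge N$, so that $t$ is the last visit of the working plan. Then
$$
\sum_{i=0}^{t-1}L_a(z_i,v_i)+\lambda E_a(z_t)\le V_k. \tag{13}
$$
In Case 2 this is Lemma 1. In Case 1 the left side is at most $\lambda E_a(x_k)$ by (a), and $\lambda E_a(x_k)\le V_k$ by Lemma 1.

Using (a), then (12) with the Lipschitz bounds, and then (13), we obtain
$$
\begin{aligned}
\bar J_{k+1}(M)&\le\sum_{i=1}^{t-1}L_a(y_i,v_i)+\lambda E_a(y_t)\\
&\le\sum_{i=1}^{t-1}L_a(z_i,v_i)+\lambda E_a(z_t)+\eta_t\|\delta_k\|\\
&\le V_k-L_a(x_k,u_k)+\xi_N\|\delta_k\| .
\end{aligned}
$$
Since $L_a(x_k,u_k)\ge\gamma_0(\|x_k\|)$, this proves (6). $\square$
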